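# A Short Proof of the Gradient Variance Formula for Low-bitwidth Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantized training (FQT) randomly rounds the gradient at every layer of back propagation. Chen, Gai, Yao, Mahoney and Gonzalez proved that the result is an unbiased estimator of the gradient of quantization-aware training (QAT), and gave an exact formula for its variance. Their proof combines an induction for the mean with a recursion of nested conditional variances. In this paper, we prove both statements, in full generality, from one identity that holds for every outcome of the rounding: the FQT gradient is the QAT gradient plus the individual rounding errors, each propagated by exact back propagation. Averaging this identity gives the mean, and averaging its square gives the variance.

## 1 Introduction

Low-bitwidth arithmetic makes neural networks cheaper to run and to train. *Quantization-aware training* (QAT) rounds the weights and activations of the forward pass. *Fully quantized training* (FQT) also rounds the gradients of the backward pass. Each gradient quantizer receives an input already perturbed by the quantizers before it, so the errors of different layers are dependent.

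Chen et al. [1] showed that the gradient variance nevertheless splits exactly into a minibatch term and one term per quantizer. This is their main theorem. They first prove unbiasedness by induction over the layers. They then apply a matrix law of total variance, once to separate the minibatch and once more for each quantizer, inside a variance that is already conditional. ActNN [2, Theorem 3] obtains an analogous formula for compressed activations, again through conditional variances. More recently, Bakong et al. [3, Proposition 2.2] gave a node-by-node recursion for the mean squared error of randomized back propagation on a directed acyclic graph. Kong et al. [4] gave upper bounds when both passes are perturbed.

Numerical analysis offers a more direct approach. Linnainmaa [5] expands an accumulated rounding error in the local errors. Connolly, Higham and Mary [6] show that a stochastic rounding error has mean zero given the earlier ones, which makes martingale arguments available (see also [7]). The closest argument to ours that we know is that of Patel and Soltanalian [8, Lemma 27]. They unroll a linear recursion and cancel the cross terms, for deterministic matrices and noise of conditional covariance $\sigma^2I$. In FQT, the matrices depend on the batch, and the noise covariance depends on the earlier noise.

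In this paper, we apply these classical ideas to the theorem of [1]. Neither the theorem nor the two ideas are ours. Our contribution is the proof, which has two steps.

1. We write the FQT gradient as a telescoping sum of local errors. This step uses no probability, and it is the only one that proceeds layer by layer.
2. We average this sum and its square. Every cross term vanishes because a single quantizer is unbiased.

The proof invokes no result from the works above.

## 2 Framework for Fully Quantized Training

We recall the setting of [1], with all gradients flattened into row vectors. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The variance of a random vector is $\mathrm{Var}[v]=\mathbb E\|v-\mathbb Ev\|^2$, and conditional variance is defined likewise. Appendix A matches our notation with that of [1].

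The network has $L$ layers with fixed parameters $\Theta^{(1)},\dots,\Theta^{(L)}$, and it is evaluated on a random batch $\mathcal B$ of $N$ samples. Layer $l$ outputs an $N\times D^{(l)}$ matrix $H^{(l)}$. The forward pass is deterministic given $\mathcal B$.

### 2.1 Quantization Aware Training

Let $J^{(l)}$ and $K^{(l)}$ be the Jacobians of layer $l$ with respect to its quantized input and its quantized parameter. For $k\le l$, put

$$
\gamma^{(k,l)}=J^{(l)}J^{(l-1)}\cdots J^{(k+1)}K^{(k)},
$$

so that $\gamma^{(k,k)}=K^{(k)}$. Let $x_L$ be the gradient of the loss with respect to $H^{(L)}$. Back propagation without gradient quantization yields the QAT gradient

$$
\nabla_\Theta=(g_1,\dots,g_L),\qquad g_k=x_L\gamma^{(k,L)}. \tag{1}
$$

All of these quantities are functions of $\mathcal B$.

### 2.2 Fully Quantized Training

FQT starts from the same $x_L$ and computes, for $l=L,\dots,1$,

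$$
q_l=Q_b(x_l),\qquad x_{l-1}=q_lJ^{(l)},\qquad \hat g_l=q_lK^{(l)}. \tag{2}
$$

The FQT gradient is $\hat\nabla_\Theta=(\hat g_1,\dots,\hat g_L)$. Here $Q_b$ is any unbiased stochastic quantizer: $\mathbb E[Q_b(x)]=x$ for every fixed $x$, and each call draws its own randomness. The entries of its output may be correlated.

Let $\varepsilon_l=q_l-x_l$ be the *local error*, and write $\mathbb E_l[\,\cdot\,]=\mathbb E[\,\cdot\mid\mathcal B,x_l]$. The only properties of the quantizer that we use are

$$
\mathbb E_l[\varepsilon_l]=0,\qquad \mathbb E_l\|\varepsilon_l\|^2=\mathrm{Var}[q_l\mid x_l]. \tag{3}
$$

Both hold because, given $(\mathcal B,x_l)$, the vector $q_l$ is distributed as the output of $Q_b$ at the fixed input $x_l$.

## 3 Theoretical Results

The quantizer is nonlinear, but substituting $q_l=x_l+\varepsilon_l$ makes Eq. (2) a linear recursion driven by the local errors. Its solution is as follows. The proofs for this section are in Appendix B.

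**Proposition 1** (Error expansion). *For every $k$ and every outcome of the batch and the quantizers,*

$$
\hat g_k=g_k+\varepsilon_L\gamma^{(k,L)}+\dots+\varepsilon_k\gamma^{(k,k)}. \tag{4}
$$

*The terms to the left of $\varepsilon_l\gamma^{(k,l)}$ in this sum add up to $x_l\gamma^{(k,l)}$.*

Eq. (4) is exact, with no assumption that the errors are small. An earlier error does change the later roundings, but that effect is already included in the later errors, since each $\varepsilon_l$ is measured at the perturbed input $x_l$.

### 3.1 Bias

Each error term in Eq. (4) has mean zero, which gives the first theorem of [1].

**Theorem 1** (Unbiased gradient). $\mathbb E[\hat\nabla_\Theta\mid\mathcal B]=\nabla_\Theta$.

### 3.2 Variance

Each error term in Eq. (4) is also uncorrelated with the sum to its left. The variances therefore add, which gives the main theorem of [1].

**Theorem 2** (Gradient variance).

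$$
\mathrm{Var}[\hat\nabla_\Theta]=\mathrm{Var}[\nabla_\Theta]+\sum_{l=1}^L\mathbb E\left[\sum_{k=1}^l\mathrm{Var}\big[q_l\gamma^{(k,l)}\mid\mathcal B,x_l\big]\right] \tag{5}
$$

$$
\le\mathrm{Var}[\nabla_\Theta]+\sum_{l=1}^L\mathbb E\left[\mathrm{Var}[q_l\mid x_l]\sum_{k=1}^l\|\gamma^{(k,l)}\|_2^2\right]. \tag{6}
$$

These are Eqs. (7) and (8) of [1]. There, the conditioning on $\mathcal B$ in Eq. (5) is implicit, as $\gamma^{(k,l)}$ is treated as a constant inside the conditional variance. It cannot be dropped. For example, take $L=1$, the identity quantizer, $x_1=1$, and $K^{(1)}$ a fair random sign determined by the batch. The left side is $1$, while conditioning on $x_1$ alone would make the right side $2$.

The proof in [1] has to follow the mean and then the variance of the intermediate gradients through the network. With Eq. (4), the network is dealt with before any expectation is taken, and both probabilistic recursions disappear. So do the two auxiliary propositions used in that proof. The repeated law of total variance is replaced by expanding one square. The variance inequality for matrix products is replaced by the definition of the operator norm.

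### 3.3 Case Study: Per-tensor Quantizer

The per-tensor quantizer uses a uniform grid with $B=2^b-1$ bins between $\min x$ and $\max x$. It rounds each entry of $x$ to a neighboring grid point, independently and without bias. Let $R(x)=\max x-\min x$, with $Q_b(x)=x$ when $R(x)=0$. For this quantizer,

$$
\mathrm{Var}[\hat\nabla_\Theta]\le\mathrm{Var}[\nabla_\Theta]+\frac1{4B^2}\sum_{l=1}^L\mathbb E\left[R(x_l)^2\sum_{k=1}^l\|\gamma^{(k,l)}\|_F^2\right]. \tag{7}
$$

Since $\gamma^{(k,l)}$ has $ND^{(l)}$ rows, $\|\gamma^{(k,l)}\|_F^2\le ND^{(l)}\|\gamma^{(k,l)}\|_2^2$. Thus Eq. (7) implies the bitwidth bound in Eq. (10) of [1].

## 4 Conclusions

The bias and variance theorems for FQT are the first and second moments of one telescoping sum. The argument needs only that back propagation is linear in the incoming gradient, with coefficients fixed by the batch, and that each quantizer is unbiased given the batch and its own input.

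## Appendix A. Table of Notations

| Here | In [1] | Description |
|---|---|---|
| $x_l$ | $\mathrm{vec}(\hat\nabla_{H^{(l)}})$ | Input of the quantizer at layer $l$ |
| $q_l$ | $\mathrm{vec}(Q_b(\hat\nabla_{H^{(l)}}))$ | Output of that quantizer |
| $g_k$ | $\mathrm{vec}(\nabla_{\Theta^{(k)}})$ | QAT parameter gradient at layer $k$ |
| $\hat g_k$ | $\mathrm{vec}(\hat\nabla_{\Theta^{(k)}})$ | FQT parameter gradient at layer $k$ |
| $\varepsilon_l$ | not used | Local error $q_l-x_l$ |

## Appendix B. Proofs

Fix $k$. For $k\le l\le L$, abbreviate $\gamma_l=\gamma^{(k,l)}$ and $d_l=\varepsilon_l\gamma_l$. Since $\gamma_l$ is a function of $\mathcal B$, Eq. (3) gives $\mathbb E_l[d_l]=0$.

### B.1 Proof of Proposition 1

Sum from left to right, starting at $g_k=x_L\gamma_L$. Adding $d_l$ to $x_l\gamma_l$ gives $q_l\gamma_l$. By Eq. (2), this equals $q_lJ^{(l)}\gamma_{l-1}=x_{l-1}\gamma_{l-1}$ if $l>k$, and $q_kK^{(k)}=\hat g_k$ if $l=k$. ∎

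### B.2 Proof of Theorem 1

In Eq. (4), $g_k$ is a function of $\mathcal B$, and $\mathbb E[d_l\mid\mathcal B]=\mathbb E[\mathbb E_l[d_l]\mid\mathcal B]=0$. ∎

### B.3 Proof of Theorem 2

Let $\mu=\mathbb Eg_k=\mathbb E\hat g_k$. Subtract $\mu$ from Eq. (4) and expand the square, pairing each $d_l$ with the sum to its left:

$$
\|\hat g_k-\mu\|^2=\|g_k-\mu\|^2+\sum_{l=k}^L\|d_l\|^2+2\sum_{l=k}^L\langle d_l,\;x_l\gamma_l-\mu\rangle .
$$

Each inner product has mean zero, because $x_l\gamma_l-\mu$ is a function of $(\mathcal B,x_l)$ and $\mathbb E_l[d_l]=0$. Hence

$$
\mathrm{Var}[\hat g_k]=\mathrm{Var}[g_k]+\sum_{l=k}^L\mathbb E\big[\mathbb E_l\|d_l\|^2\big].
$$

As $d_l$ is $q_l\gamma_l$ minus its conditional mean, and $\|d_l\|\le\|\varepsilon_l\|\,\|\gamma_l\|_2$, Eq. (3) gives

$$
\mathrm{Var}[q_l\gamma_l\mid\mathcal B,x_l]=\mathbb E_l\|d_l\|^2\le\mathrm{Var}[q_l\mid x_l]\,\|\gamma_l\|_2^2 .
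$$

Summing over $k$ yields Eqs. (5) and (6). ∎

### B.4 Proof of Eq. (7)

Given $(\mathcal B,x_l)$, the entries of $\varepsilon_l$ are independent and centered. An entry of $x_l$ at relative position $p$ in its bin has error variance $p(1-p)R(x_l)^2/B^2\le R(x_l)^2/(4B^2)$. Therefore

$$
\mathbb E_l\|d_l\|^2=\sum_{i,j}\mathbb E_l\big[(\varepsilon_l)_i^2\big]\,(\gamma_l)_{ij}^2\le\frac{R(x_l)^2}{4B^2}\|\gamma_l\|_F^2 .
$$

Substitute this into Eq. (5). ∎

## Appendix C. Existence of the Moments

For a finite dataset and the quantizers of [1], every random variable above takes finitely many values, so all moments exist. General batch distributions and quantizers need no additional assumption either.

Each partial sum $x_l\gamma_l$ of Eq. (4) is the conditional mean, given $(\mathcal B,x_l)$, of the next partial sum $q_l\gamma_l$. By Jensen's inequality, if $\hat g_k$ is integrable given $\mathcal B$, or is square integrable, then so is every partial sum, and hence so are $g_k$ and every $d_l$. Thus B.2 is valid whenever the expectation in Theorem 1 exists, and B.3 is valid whenever $\mathrm{Var}[\hat\nabla_\Theta]$ is finite.

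If some $\hat g_k$ is not square integrable, then neither is some term of Eq. (4). Assigning variance $+\infty$ to such vectors, both sides of Eq. (5) and the bound (6) are then infinite.
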